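# The Distribution Free (s, S) Problem over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

We study periodic-review inventory control with backorders, a fixed ordering cost and a lead time. Demands are independent, identically distributed and non-negative, and only their mean and variance are known. With zero lead time, we determine the min–max average cost over all policies in closed form, up to an additive term that depends on neither the fixed cost nor the backorder penalty. An explicit (s, S) rule attains it to the same order of accuracy. With a positive lead time, the lower bound carries a further factor that is close to one at high service levels. When the penalty exceeds the holding cost, the worst-case loss of the rule against a manager who knows the distribution vanishes as the fixed cost grows, at the best rate possible for an (s, S) policy. Nevertheless, for large fixed costs no (s, S) policy is then exactly min–max. We find the asymptotic gap exactly when the cost ratio is irrational. We also treat joint replenishment, obtaining an asymptotic guarantee of about 2% for zero lead times and penalties no smaller than holding costs.

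*Key words:* inventory, (s, S) policies, min–max analysis, renewal theory, joint replenishment

## INTRODUCTION

An (s, S) policy raises the inventory position to S whenever it has fallen to s or below. If the demand distribution is known, some such policy minimizes the long-run average cost [1, 2]. A manager who knows only the mean and the variance can turn to the approximations of Roberts [3] or Ehrhardt [4]. These come with no guarantee over all distributions having those two moments.

Scarf [5] supplied such a guarantee for a single period. Gallego and Moon [6] shortened his proof and extended it to fixed costs and to several items. They closed with two questions: how robust are distribution free rules, and what can be said about (s, S) policies over an infinite horizon? The second problem is harder than Scarf's because the cost is no longer linear in the unknown distribution. The distribution enters through its renewal measure and, with a lead time, through a convolution power.

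The closest earlier work is that of Gallego [7]. He solved the distribution free problem for (Q, r) policies, under which the inventory position is uniform whatever the demand. The expression V below is his, and so in essence is the fact that a cost of V can be guaranteed. This leaves open whether other policies can guarantee much less, and what an (s, S) policy can guarantee.

Our purpose is to answer these questions. The results are as follows.

- Theorem 1 gives a nearly matching lower bound for *all* policies, including those that learn the distribution, and an (s, S) rule that nearly attains it.
- Theorem 2 shows that, if the penalty is at least the holding cost, knowing the distribution is worth only $O(K^{-1/2})$ per period, where K is the fixed cost. The bound is uniform over distributions and needs no density or third moment.
- Theorem 3 shows that, if the penalty exceeds the holding cost and K is large, a batch policy that learns nothing has a strictly better worst case than every (s, S) policy.
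- Theorem 4 gives closely matching bounds for items with a joint ordering cost, when order cycles are long and penalties are at least holding costs.

The main tools are a dispersion inequality for the inventory position (Lemma 3) and a sharp renewal estimate that is uniform over the moment class (Lemma 6). The next four sections take the theorems in turn.

Other distribution free inventory models appear in [8–10]. Li and Prokhorov [11] study sums of independent demands without a fixed cost, using two-point distributions like those in our lower bound.

## THE MIN–MAX COST AND AN ORDERING RULE

The data are listed below.

| Symbol | Meaning |
|---|---|
| $K\ge0$ | fixed cost of an order |
| $h,p>0$ | holding and backorder costs per unit per period |
| $\mu,\sigma>0$ | mean and standard deviation of one period's demand |
| $n\ge1$ | lead time plus one, an integer |

Demands $D_1,D_2,\dots$ are independent with a common distribution F. It belongs to the class $\mathcal F$ of distributions on $[0,\infty)$ with mean $\mu$ and variance $\sigma^2$. Put
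$$X=D_1+\dots+D_n,\quad \nu=n\mu,\quad v=n\sigma^2,\quad H=\frac{hp}{h+p},\quad d=\mu+\frac{\sigma^2}{\mu}.$$
Let $\ell(x)=hx^++p(-x)^+$. As usual, a period in which the position after ordering is y is charged
$$G(y)=E\ell(y-X)=p(\nu-y)+(h+p)E(y-X)^+,\tag{1}$$
plus K if an order is placed.

A policy $\pi$ may use the whole history and may randomize. We let it choose the initial position, which has no effect on the results. Let $C(\pi,F)$ be the upper limit of its expected average cost, and define
$$C_*(F)=\inf_\pi C(\pi,F),\qquad W=\inf_\pi\sup_{F\in\mathcal F}C(\pi,F),\qquad W_{sS}=\inf_{s<S}\sup_{F\in\mathcal F}C(s,S,F).$$
Clearly $\sup_FC_*(F)\le W\le W_{sS}$. Our answers are expressed through
$$V=\sqrt{2K\mu H+hpv},\qquad s_0=\nu-\frac Vp,\qquad S_0=\nu+\frac Vh,\qquad Q=S_0-s_0=\frac VH .$$
Note that
$$K\mu+(h+p)v/2=V^2/(2H).\tag{2}$$

We need four lemmas. The first is the estimate behind Gallego's bound [7].

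**Lemma 1**

*The function $e(y)=G(y)-\ell(y-\nu)$ is non-negative and unimodal. Its integral is $(h+p)v/2$ and its maximum is at most $(h+p)\sqrt v/2$. If U is uniform on $[0,a]$, then*
$$EG(\nu+Ha/h-U)\le \frac{Ha}2+\frac{(h+p)v}{2a}.\tag{3}$$

*Proof*

The ratio $e(y)/(h+p)$ equals $E(y-X)^+$ for $y\le\nu$ and $E(X-y)^+$ for $y\ge\nu$. Its integral is $v/2$ and its maximum is $E|X-\nu|/2$. The average of $\ell$ over $[-Ha/p,Ha/h]$ is $Ha/2$, which gives (3). ∎

Let $Z_j=D_1+\dots+D_j$, with $Z_0=0$. Define
$$m(\cdot)=\mu\sum_{j\ge0}P(Z_j\in\cdot),\qquad M(x)=m([0,x)),\qquad I(t)=\int(t-x)^+m(dx)=\int_0^{t^+}M(x)\,dx,$$
where $M(x)=0$ for $x\le0$. With $\Delta=S-s$, the renewal–reward theorem gives
$$C(s,S,F)=\frac{K\mu+\int_{[0,\Delta)}G(S-x)\,m(dx)}{M(\Delta)}=\frac{K\mu}{M(\Delta)}+EG(S-\xi).\tag{4}$$
Here $\xi$ has distribution $m/M(\Delta)$ on $[0,\Delta)$.

The next lemma is classical; the upper bound on M is Lorden's inequality [12].

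**Lemma 2**

*M is subadditive on $[0,\infty)$, $E\xi\ge(M(\Delta)-d)/2$, and $x\le M(x)\le x+d$ for $x\ge0$. Hence an interval of length a has m-measure at most $a+d$.*

*Proof*

Let N be the first j with $Z_j\ge\Delta$. Wald's identity gives $M(\Delta)=\mu EN=EZ_N\ge\Delta$. Restarting the walk at N gives subadditivity.

Summing $Z_{j+1}^2-Z_j^2$ over $j<N$ and using $ED^2=\mu d$, we obtain
$$M(\Delta)^2\le EZ_N^2=(2E\xi+d)M(\Delta).$$
This is the bound on $E\xi$. Next, integrating $M(\Delta)\le M(x)+M(\Delta-x)$ gives $I(\Delta)\ge\Delta M(\Delta)/2$, that is, $E\xi\le\Delta/2$. Therefore $M(\Delta)\le\Delta+d$. ∎

The third lemma expresses the fact that the position under an (s, S) policy is at least as dispersed as a uniform variable.

**Lemma 3**

*For every $c\ge p$ and every real t,*
$$E[c(t-\xi)^+-p(t-\xi)]\ge p\Big(1-\frac pc\Big)\frac{M(\Delta)-d}{2}.$$

*Proof*

Put $a=E\xi$ and $i(t)=E(t-\xi)^+$. For almost every $t>0$ we have $i'(t)=\min\{M(t)/M(\Delta),1\}$. This function is subadditive, so $ti'(t)\le2i(t)$, and $i(t)/t^2$ is non-increasing.

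Jensen's inequality gives $i(t)\ge t-a$. In particular $i(2a)\ge a$, so $i(t)\ge t^2/(4a)$ for $0<t\le2a$. The left side of the assertion is thus at least

- $pa$, if $t\le0$;
- $ct^2/(4a)-pt+pa$, if $0<t\le2a$;
- $(c-p)a$, if $t>2a$.

Each of these is at least $p(1-p/c)a$. Now apply Lemma 2. ∎

Taking $c=h+p$ and using $e\ge0$, we get
$$C(s,S,F)\ge\frac{K\mu}{M(\Delta)}+\frac{H(M(\Delta)-d)}2\ge\sqrt{2K\mu H}-\frac{Hd}2.\tag{5}$$

The last lemma is also classical [1, 2]. We include a proof in the generality needed here.

**Lemma 4**

$C_*(F)=\inf_{s<S}C(s,S,F)$.

*Proof*

Let g denote the right side. We claim that for every y
$$E\sum_{j\ge0}\big(g-G(y-Z_j)\big)^+\le K .$$
The set $\{G<g\}$ is empty or an interval $(s',S')$. For y in that interval, the claim is the inequality $C(s',y,F)\ge g$. For other y, condition on the first entrance of $y-Z_j$ into the interval.

For any policy, apply the claim in the first period and at each order. If $Y_t$ is the position after ordering, we obtain
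$$E\sum_{t\le N}\big(g-G(Y_t)\big)\le K\big(1+E[\text{number of orders up to }N]\big).\tag{6}$$
Divide by N and let $N\to\infty$. ∎

To state the first result, put
$$\gamma=\frac{np}h\Big[\Big(1+\frac hp\Big)^{1/n}-1\Big],\qquad V_\gamma=\sqrt{2K\mu H+\gamma hpv}.$$
With zero lead time, $\gamma=1$ and $V_\gamma=V$. For every lead time, $1\ge\gamma\ge(p/h)\ln(1+h/p)\ge1-h/(2p)$.

**Theorem 1**

*(a) For all values of the data,*
$$V_\gamma-hd\le\sup_{F\in\mathcal F}C_*(F)\le W\le V.$$
*If $V_\gamma\ge h\sigma^2/\mu$, the term $hd$ can be replaced by $Hd/2$.*

*(b) The rule*
$$s=s_0+d,\qquad S=S_0+d\tag{7}$$
*costs at most $V+\frac32hd$ under every $F\in\mathcal F$.*

*(c) If $s_0\le0$, $S_0\ge nd$, and both are integer multiples of d, then $\sup_FC_*(F)=W=V$.*

*Proof*

(a) Consider the following *batch policy*. Start from a position uniform on $(s_0,S_0]$. Whenever the position is at most $s_0$, order the multiple of Q that returns it to this interval. The position stays uniform [13], so the probability of an order is $E\min(1,D/Q)\le\mu/Q$. By (2) and (3), the cost is at most $V^2/(2HQ)+HQ/2=V$.

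If $V_\gamma<h\sigma^2/\mu$, the lower bound is negative and there is nothing to prove. Otherwise put $\theta=\gamma hpv/V_\gamma^2\in(0,1]$, and define $u>0$ by
$$(1+u^2/\sigma^2)^n=1+\theta h/p.$$
Concavity of the nth root gives
$$\frac{\theta\gamma h}{np}\le\frac{u^2}{\sigma^2}\le\frac{\theta h}{np}.$$
The left inequality yields $pnu\ge\theta V_\gamma$. The right one yields $u\le h\sigma^2/V_\gamma\le\mu$.

Let F put mass $\sigma^2/(\sigma^2+u^2)$ at $\mu-u$ and the rest at $\mu+\sigma^2/u$. Then $F\in\mathcal F$, and $X=\nu-nu$ with probability $(1+\theta h/p)^{-1}$. By (1),
$$G(S-\xi)\ge pnu+c(t-\xi)^+-p(t-\xi),\qquad t=S-\nu+nu,\quad c=\frac{h+p}{1+\theta h/p}.$$
Here $c\ge p$ and $p(1-p/c)=(1-\theta)H$. Write $M=M(\Delta)$. Lemma 3 shows that every (s, S) policy costs at least
$$\theta V_\gamma+\frac{K\mu}M+\frac{(1-\theta)H(M-d)}2\ge\theta V_\gamma+\sqrt{2K\mu H(1-\theta)}-\frac{Hd}2=V_\gamma-\frac{Hd}2.$$
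Lemma 4 extends this bound to all policies.

(b) Now $\Delta=Q$ and $Q\le M\le Q+d$. Let U be uniform on $[0,M]$. Since $M(x)\ge x$, we can couple $\xi$ and U so that $\xi\le U$. Lemma 2 then gives $E(U-\xi)\le d/2$. Also,
$$S-(\nu+HM/h)=d-H(M-Q)/h\ge0.$$
The slope of G is at most h. Hence, by (2)–(4),
$$C(s,S,F)\le\frac{HQ^2}{2M}+\frac{HM}2+\frac{hd}2+hd-H(M-Q)\le V+\tfrac32hd.$$

(c) Let F put mass $\mu/d$ at d and the rest at 0. Then $F\in\mathcal F$, and m has mass d at each of $0,d,2d,\dots$.

Since $s_0\le X\le S_0$, the function e vanishes outside $(s_0,S_0)$. Thus $(V-G)^+$ is continuous and piecewise linear with knots in $d\mathbb Z$, and its integral is $K\mu$ by (2). Such a function is a combination of hat functions, so for every S
$$d\sum_{k\in\mathbb Z}\big(V-G(S-kd)\big)^+=K\mu.$$
By (4), every (s, S) policy costs at least V. Apply Lemma 4. ∎

**Remark 1**

The constant in $Hd/2$ cannot be lowered. Take $n=1$ and $K=H\mu/2$, and let $\sigma\to0$. Then $V\to H\mu$ and $d\to\mu$, while the worst-case cost of ordering up to $\mu$ in every period is at most $H\mu/2+o(1)$.

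**Remark 2**

Q is the economic order quantity with backorders for the fixed cost $K+\kappa$, where
$$\kappa=\frac{(h+p)v}{2\mu}.$$
Variance therefore acts as a surcharge on each order. The reorder point in (7) stays below $\nu+d$ however large p is, so the protection comes from the lot size.

**Example 1**

Let $\mu=100$, $\sigma=50$, $n=16$, $h=1$, $p=99$ and $K=20\,000$. Theorem 1 gives $2749\le W\le2815$. Rule (7) is $(s,S)\approx(1697,4539)$ and costs at most 3002. The variance raises the lot size from about 2010 to about 2843.

**Example 2**

Let $\mu=\sigma=100$, $n=1$, $h=1$, $p=9$ and $K=4000$. Then $d=200$, $s_0=0$ and $S_0=1000$. By part (c), the min–max cost over all policies is exactly 900.

## THE VALUE OF KNOWING THE DISTRIBUTION

Gallego and Moon [6] measure robustness by the saving that knowledge of F would bring. Theorem 1 and (5) bound this saving by a constant as K grows. To show that it vanishes, we need a finer description of I. Put
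$$r(x)=M(x)-x^+,\qquad T(u)=\frac{E(D-u)^+}\mu,\qquad f(u)=\frac{P(D>u)}\mu,\qquad b(x)=\int_0^xT(u)\,du.$$
Then $0\le r\le d$, and $f=-T'$ is a probability density on $[0,\infty)$. The function b is non-decreasing and concave, with $b(x)\le x$ and $b(\infty)=d/2$.

**Lemma 5**

*For real t and for $x\ge0$,*
$$I(t)=\tfrac12(t^+)^2+\int_0^\infty T(u)M(t-u)\,du,\tag{8}$$
$$\int_0^\infty f(u)\,r(x-u)\,du=b(x).\tag{9}$$

*Proof*

For $x\ge0$, Wald's identity shows that $r(x)$ is the mean overshoot of the level x. Conditioning on the last partial sum below x gives
$$r(x)=\int_{[0,x)}T(x-y)\,m(dy).$$
Integrating in x yields (8). Substituting $T(z)=1-\int_0^zf$ instead yields $\int f(u)M(x-u)\,du=x$. Subtracting $\int f(u)(x-u)^+du=x-b(x)$ gives (9). ∎

We shall twice use the following observation. Suppose that $\varphi$ is concave, $\varphi(x_0)=0$, and $\varphi\le0$ on $[x_0,\infty)$. Then for every $\Delta$,
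$$\int_{[0,\Delta)}\varphi\,dm\le\max\Big\{0,\int_{[0,x_0)}\varphi\,dm\Big\}.\tag{10}$$
Indeed, to the left of $x_0$ the negative values of $\varphi$ all precede its positive values.

**Theorem 2**

*Let $p\ge h$ and $K>0$. For every $F\in\mathcal F$, rule (7) satisfies*
$$C(s,S,F)-C_*(F)\le\frac{3p(\sqrt v+2d)^2}{Q}.$$

*Proof*

Write $R=p(\sqrt v+2d)^2$. Since $C_*(F)\le V$, Lemma 4 shows that it suffices to compare (7) with an arbitrary policy $(s',S')$ of cost $g\le V+hd/2$. By (5),
$$|g-V|\le\sqrt{hpv}+hd/2.\tag{11}$$
Define
$$\Phi(t)=\int_{[0,t+g/p)}\big(g-\ell(t-x)\big)\,m(dx)=pI(t+g/p)-(h+p)I(t).$$
Apply (4) to $(s',S')$, and use $e\ge0$, (10) and $K>0$. This gives $K\mu\le\sup\Phi$.

Let $\Phi_0$ be defined like $\Phi$, with I replaced by $I_0(t)=\frac12(t^+)^2+\int_0^{t^+}b$. By (8), $0\le I-I_0\le d^2/2$. The function $\Phi_0$ is non-decreasing for $t\le0$. For $t>0$,
$$\Phi_0'(t)=g-ht+p\,b(t+g/p)-(h+p)b(t).$$
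Since $b(t)\le b(t+g/p)\le(1+g/(pt))\,b(t)$, it follows that
$$g-ht-hd/2\le\Phi_0'(t)\le2(g-ht)^+.$$
Put $t_0=S-\nu=V/h+d$. Integrating from $t_0$ in either direction and using (11), we find
$$\sup\Phi_0-\Phi_0(t_0)\le\frac{(|g-V|+3hd/2)^2}h\le R.$$
Consequently
$$K\mu\le\Phi(t_0)+R+(h+2p)d^2/2.\tag{12}$$

By (11), the endpoints Q and $t_0+g/p$ differ by at most $a=\sqrt v+3d/2$. Between them, $|g-\ell(t_0-x)|\le pa$. Lemma 2 therefore gives
$$\Phi(t_0)-\int_{[0,Q)}\big(g-\ell(t_0-x)\big)\,m(dx)\le pa(a+d)\le R.\tag{13}$$
Finally, the level sets of e are intervals, so Lemmas 1 and 2 give
$$\int e(S-x)\,m(dx)\le(h+p)(v+d\sqrt v)/2.\tag{14}$$

The last term of (12) and the right side of (14) sum to at most R. Adding (12)–(14) and using (4), we obtain $(C(s,S,F)-g)M(Q)\le3R$. Since $M(Q)\ge Q$, the theorem follows. ∎

**Remark 3**

With the other data fixed, the loss is $O(K^{-1/2})$. By (5), the relative loss is $O(1/K)$. Remark 4 shows that the first rate is the best possible for an (s, S) policy when $p>h$.

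## THE LARGE FIXED COST CASE

In this section $\mu,\sigma,n$ and $p>h$ are fixed, and $K\to\infty$. Let $w(x)=(\{x\}-\frac12)^2$, where $\{x\}$ is the fractional part of x. This function is 1-periodic and 1-Lipschitz, with mean $1/12$.

For a level g, put $s_g=\nu-g/p$ and $S_g=\nu+g/h$. If $s_g\le0$ and $S>s_g$, then (1) gives
$$\int_{[0,S-s_g)}\big(G(S-x)-g\big)\,m(dx)=(h+p)EI(S-X)-pI(S-s_g).\tag{15}$$

We begin with the upper bound. The difficulty is that F may change with K. It may approach a lattice distribution, and it may place part of its variance at any scale.

**Lemma 6**

$$\sup_{F\in\mathcal F}C(s_0,\,S_0-d/2,\,F)\le V+\frac{pd^2/8+o(1)}{Q}.$$

*Proof*

Put $S=S_0-d/2$ and $\Delta=Q-d/2$. For large K, (4) and (15) show that the cost is $V+\Xi/M(\Delta)$, where
$$\Xi=K\mu+(h+p)EI(S-X)-pI(\Delta).$$
Since $M(\Delta)\ge\Delta$, it suffices to prove that $\limsup\Xi\le pd^2/8$ along any sequences $K_j\to\infty$ and $F_j\in\mathcal F$. We may pass to subsequences freely.

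Direct calculation gives
$$(h+p)(S-\nu)-p\Delta=-\frac{hd}2,\qquad (h+p)(S-\nu)^2-p\Delta^2=\frac{hd^2}4-\frac{V^2}H.$$
Hence, by (2) and (8),
$$\Xi\le\frac{hd^2}8+\int_0^\Delta T(u)\psi(u)\,du,\qquad\psi(u)=(h+p)EM(S-X-u)-pM(\Delta-u).\tag{16}$$
Fix $A\ge(2h+p)d/h$. Since $EX^2$ is fixed, $E(X+A-S)^+\to0$ uniformly in F. So, uniformly for $u\le A$,
$$\psi(u)=-h(u+d/2)+(h+p)E\,r(S-X-u)-p\,r(\Delta-u)+o(1).\tag{17}$$

*Step 1: large u.* On $[A,\Delta]$, Lemma 2 bounds $\psi$ by the convex function
$$\chi(u)=(h+p)E(S+d-X-u)^+-p(\Delta-u).$$
For large K we have
$$\chi(A)=(h+p)d-h(A+d/2)+o(1)\le-hd,\qquad\chi(S)\le(h+p)d+ps_0\le-hd,\qquad\chi(\Delta)=0.$$
Thus $\chi\le-hd$ on $[A,S]$ and $\chi\le0$ on $[S,\Delta]$. It follows that
$$\int_A^\Delta T\psi\le-hd\,\big(b(S)-b(A)\big).\tag{18}$$

*Step 2: passage to the limit.* From now on, a subscript j marks objects that belong to $(K_j,F_j)$. We may assume that $F_j$ converges weakly to a distribution F, to which the unmarked D, T, f and b now refer.

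By uniform integrability, F has mean $\mu$. Its second moment is $\mu\delta$ for some $\delta\in[\mu,d]$. Scheffé's lemma gives $f_j\to f$ in $L^1$, and so $T_j\to T$ uniformly. We may also assume that $b_j(S_j)\to\beta_1$ and $b_j(\Delta_j)\to\beta_2$. Then
$$\delta/2=b(\infty)\le\beta_1\le\beta_2.$$

The function $r_j(x)+x$ is non-decreasing. By Helly's theorem, we may assume that $r_j(S_j+\cdot)\to\rho_1$ and $r_j(\Delta_j+\cdot)\to\rho_2$ almost everywhere. Here $0\le\rho_i\le d$, and $\rho_i(x)+x$ is non-decreasing.

Because $T_j(u)\le d/(2u)$, bounded shifts of $S_j$ and $\Delta_j$ do not change the limits $\beta_i$. Equation (9) therefore gives $\rho_i*f\equiv\beta_i$.

*Step 3: the form of the limits.* Differentiating the last identity gives $\rho_i(x)=E\rho_i(x-D)$ almost everywhere. The Choquet–Deny theorem [14] states that a bounded measurable solution of this equation is invariant, almost everywhere, under translation by each point of the support of F. Since $E[D(D-\delta)]=0$, the support contains some $\lambda\in(0,\delta]$. Thus $\rho_i$ has period $\lambda$ and mean $\beta_i$.

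Let $P_i$ be the periodic primitive of $\rho_i-\beta_i$ that has mean zero. Then $P_i''+1$ is a non-negative periodic measure with mass $\lambda$ per period. So $P_i$ is an average of translates of $\lambda^2\big(\frac1{24}-\frac12w(x/\lambda)\big)$, which is the solution when that measure has one atom per period. Hence
$$-\delta^2/12\le P_i\le\delta^2/24.$$
The function $P_i*f$ has derivative zero and mean zero, so it vanishes. Integration by parts now gives
$$\int_0^\infty T(u)\rho_i(x-u)\,du=\beta_i\delta/2+P_i(x).\tag{19}$$

*Step 4: conclusion.* The functions $x\mapsto\int_0^AT_j(u)r_j(S_j+x-u)\,du$ are uniformly bounded and converge locally uniformly. By (19), their limit is at most $\beta_1\delta/2+\delta^2/24$. The laws of $X_j$ are tight. Therefore (16)–(18) give
$$\begin{aligned}\limsup\Xi_j\le{}&\frac{hd^2}8-h\int_0^A\Big(u+\frac d2\Big)T(u)\,du-hd\big(\beta_1-b(A)\big)\\&+(h+p)\Big(\frac{\beta_1\delta}2+\frac{\delta^2}{24}\Big)-p\int_0^AT(u)\rho_2(-u)\,du .\end{aligned}$$

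Let $A\to\infty$. By the Cauchy–Schwarz inequality, $\int_0^\infty uT(u)\,du=ED^3/(6\mu)\ge\delta^2/6$. By (19), the last integral tends to at least $\beta_1\delta/2-\delta^2/12$. The resulting coefficient of $\beta_1$ is $h(\delta/2-d)<0$, so we may replace $\beta_1$ by $\delta/2$. Collecting terms,
$$\limsup\Xi_j\le\frac{h(d-\delta)^2+p\delta^2}8\le\frac{pd^2}8.\qquad∎$$

For the lower bound, let $\mu<\delta\le d$, and let $F^\delta$ put mass $\mu/\delta$ at $\delta$ and the rest at 0. Its variance may be smaller than $\sigma^2$. Part (a) of the next lemma shows that this does not matter.

**Lemma 7**

*(a) $\sup_{\mathcal F}C(s,S,F)\ge C(s,S,F^\delta)$ and $\sup_{\mathcal F}C_*(F)\ge C_*(F^\delta)$.*

*(b) Fix a real $\eta$ and put $g=\sqrt{V^2+\eta}$. For all large K the following holds, for every $\delta$ and every $s<S$. We have $C(s,S,F^\delta)\ge g$ whenever $S<nd$ or $\Psi(S,\delta)\ge0$, where*
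$$\Psi(S,\delta)=h\Big(S+\frac\delta2-S_g\Big)^2+\delta^2\Big[p\,w\Big(\frac{S-s_g}\delta\Big)-(h+p)\,w\Big(\frac S\delta\Big)\Big]-(h+p)\nu(d-\delta)-\frac\eta H .$$

*Proof*

(a) For large z, put mass $\epsilon=\mu(d-\delta)/(z(z-\delta))$ at z, mass $(\mu-\epsilon z)/\delta$ at $\delta$, and the rest at 0. This distribution belongs to $\mathcal F$.

As $z\to\infty$ we have $\epsilon z\to0$. So G converges uniformly to its counterpart for $F^\delta$. On any bounded interval, m is eventually carried by $\delta\mathbb Z$, and each of its masses tends to $\delta$. By (4), this proves the first claim. It also proves the second when $\Delta$ is confined to a bounded set. By (5), policies with large $\Delta$ are uniformly expensive and can be ignored.

(b) We have $g-G(y)\le p(y-s_g)$. If $S<nd$, it follows that
$$\int\big(g-G(S-x)\big)^+m(dx)\le pI(nd-s_g)\le\frac p2\Big(nd+d+\frac gp\Big)^2.$$
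This is less than $K\mu$ for large K, because $K\mu\sim g^2/(2H)$ and $H<p$. So the cost is at least g.

Now let $S\ge nd$. Under $F^\delta$,
$$2I(t)=(t+\delta/2)^2-\delta^2w(t/\delta)\qquad(t\ge0).$$
Moreover, X is a multiple of $\delta$, is at most S, and has variance $v-\nu(d-\delta)$. Substituting, and using (2), we find that $K\mu$ plus the right side of (15) equals $\Psi(S,\delta)/2$. The claim follows from (4) and (10). ∎

Let q be the denominator of $h/p$ in lowest terms, with $q=\infty$ if $h/p$ is irrational. Since $p>h$, we have $q\ge2$.

**Theorem 3**

*Let $p>h$. As $K\to\infty$,*
$$\Big(1-\frac1q\Big)^2\frac{pHd^2}4\le\liminf\,(W_{sS}^2-V^2)\le\limsup\,(W_{sS}^2-V^2)\le\frac{pHd^2}4.$$
*In particular, $W_{sS}>V\ge W$ for all large K. If $h/p$ is irrational, then*
$$W^2=2K\mu H+hpv+o(1),\qquad W_{sS}^2=2K\mu H+hpv+\tfrac14pHd^2+o(1),$$
*and the policy $(s_0,S_0-d/2)$ attains the second expansion.*

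*Proof*

The upper bound follows by squaring the bound in Lemma 6.

For the lower bound, fix $\eta<(1-1/q)^2pHd^2/4$. By Lemma 7, it suffices to show that for large K each $S\ge nd$ admits a $\delta$ with $\Psi(S,\delta)\ge0$. If $|S-S_g|$ exceeds a suitable constant, then $\delta=d$ will do.

Otherwise, let k be the least positive integer with $S/(k+\frac12)\le d$. For a fixed integer $i_0$, consider
$$\delta_i=\frac S{k+i+1/2},\qquad0\le i\le i_0.$$
Then $w(S/\delta_i)=0$. Uniformly in the S under consideration, $\delta_i\to d$ and
$$\frac{S-s_g}{\delta_i}-\frac{S-s_g}{\delta_0}=i\Big(1-\frac{s_g}S\Big)\to i\Big(1+\frac hp\Big).$$
Given $\epsilon>0$, we can thus choose $i_0$ so that, for large K, some $(S-s_g)/\delta_i$ lies within $1/(2q)+\epsilon$ of an integer. For this i and small $\epsilon$,
$$\Psi(S,\delta_i)\ge pd^2\Big(\frac12-\frac1{2q}-\epsilon\Big)^2-\frac\eta H-o(1)>0.$$

It remains to bound W from below when $h/p$ is irrational. Fix $\eta<0$ and $\epsilon>0$. The flow $x\mapsto x(1/h,-1/p)$ on the two-dimensional torus is minimal. So there is a length $\Lambda$ such that every orbit segment of that length passes within $\epsilon$ of $-(\nu/d)(1,1)$.

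Choose such an x in $[g/d,\,g/d+\Lambda]$ and put $\delta=g/x$. Then $\delta\to d$, and for large K both $S_g/\delta$ and $s_g/\delta$ lie within $2\epsilon$ of integers. Since $(y+\frac12)^2\ge w(y)$ for all y, we obtain, uniformly in S,
$$\Psi(S,\delta)\ge-2\epsilon(h+p)d^2-\eta/H-o(1).$$
This is positive for small $\epsilon$. Lemmas 4 and 7 give $W^2\ge V^2+\eta$ for large K, while $W\le V$ by Theorem 1. ∎

**Remark 4**

Every (s, S) policy has worst-case loss at least $W_{sS}-V$ against a manager who knows F. By Theorem 3, this is of order $K^{-1/2}$, which matches Theorem 2.

**Remark 5**

The proof shows why (s, S) policies fall short. Every cycle starts from the same level, so the adversary can fit the spacing of the demand to that level. The uniform position of the batch policy removes this possibility.

## THE MULTI-PRODUCT CASE

Now let there be finitely many items, each with its own data marked by a subscript i. Ordering the set A costs $K(A)$, where K is non-decreasing and submodular, with $K(\emptyset)=0$. The demand vectors are independent and identically distributed over time. Their marginals belong to the classes $\mathcal F_i$, and the dependence between items is arbitrary. Let $W_{\rm joint}$ be the min–max average cost over all policies.

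Put
$$V_i(k)=\sqrt{2k\mu_iH_i+h_ip_iv_i},\qquad B=\max_{k\in\mathcal P}\sum_iV_i(k_i),$$
where $\mathcal P$ is the set of vectors $k\ge0$ with $\sum_{i\in A}k_i\le K(A)$ for all A.

We combine Theorem 1 with the cost allocation of Atkins and Iyogun [15] and with power-of-two schedules [16, 17], rounded at random as in [18]. The link between them is the surcharge $\kappa_i$ of Remark 2.

**Theorem 4**

*Suppose that $p_i\ge h_i$ for all i, and that $\varepsilon=\sum_i(h_id_i/B)^{1/3}\le1$. With $\gamma=\min_i\gamma_i$,*
$$(\sqrt\gamma-\varepsilon)B\le W_{\rm joint}\le\Big(\frac1{\sqrt2\,\ln2}+5\varepsilon\Big)B.$$

*Proof*

Let $k^*$ attain B. For the lower bound, charge item i the amount $k_i^*$ whenever it is ordered. This does not increase the cost. Take the items independent, sum (6) over them, and apply Theorem 1(a) to each. We obtain
$$W_{\rm joint}\ge\sqrt\gamma\,B-\sum_ih_id_i\ge(\sqrt\gamma-\varepsilon)B.$$

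For the upper bound, we first construct a schedule. For cycle lengths $\tau_i>0$, define
$$\widehat K(\tau)=\int_0^\infty K(\{i:1/\tau_i>x\})\,dx,\qquad J(\tau)=\widehat K(\tau)+\sum_i\Big(\frac{\kappa_i}{\tau_i}+\frac{\mu_iH_i\tau_i}2\Big).$$
Edmonds' greedy theorem [19] states that $\widehat K(\tau)=\max_{k\in\mathcal P}\sum_ik_i/\tau_i$.

Put $\tau_i^*=V_i(k_i^*)/(\mu_iH_i)$, so that $V_i'(k_i^*)=1/\tau_i^*$. The first-order condition at $k^*$ gives $\widehat K(\tau^*)=\sum_ik_i^*/\tau_i^*$. Hence $J(\tau^*)=B$.

Let $\omega$ be uniform on $[0,1)$. Let $\tau_i$ be the number of the form $2^{j+\omega}$, with j an integer, that lies in $[\tau_i^*/\sqrt2,\sqrt2\tau_i^*)$. This rounding weakly preserves order, and $\widehat K$ is linear in the $1/\tau_i$ for a fixed order. Both $\tau_i/\tau_i^*$ and its reciprocal have mean $1/(\sqrt2\ln2)$. We can therefore fix $\omega$ so that $2^\omega$ is irrational and
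$$J(\tau)\le B/(\sqrt2\ln2).$$

Call item i *due* in period t if $(t-1,t]$ contains a multiple of $\tau_i$. The schedule is nested and K is subadditive. So ordering the due items costs at most $\widehat K(\tau)$ per period on average.

Next we describe the policy for one item, dropping the subscript. Let $K'$ be the cost of ordering this item alone, and put
$$y(t)=\nu+\frac{H\mu\tau}h-\mu\,(t\bmod\tau),\qquad a=\Big(\frac{K'\mu d}h\Big)^{1/3}.$$
Start at $y(1)+a$. If the item is due and its position is below $y(t)+a$, order up to $y(t)+a$. If it is not due and its position is below $y(t)$, place an emergency order up to $y(t)+a$.

By equidistribution and (3), the time average of $G(y(t))$ is at most $\kappa/\tau+\mu H\tau/2$.

Let $z_t=Y_t-y(t)-a$. The position never exceeds $\sup y+a$, so $0\le z_t\le\mu$ when the item is due. In other periods, the deviation before ordering is $z_{t-1}+\mu-D_{t-1}$, and it is reset to zero if it is below $-a$. Thus
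$$Ez_t^2+a^2P(\text{emergency in period }t)\le Ez_{t-1}^2+\sigma^2.$$
Sum this over a run of periods in which the item is not due. Such a run has length less than $\tau$, so $Ez_t\le\mu+\sigma\sqrt\tau$. If $K'>0$, the same sum bounds the rate of emergencies by $(\mu^2+\sigma^2)/a^2=\mu d/a^2$.

An emergency adds at most $K'$ to the ordering cost. Since $Y_t\ge y(t)$, we also have $G(Y_t)\le G(y(t))+h(z_t+a)$. The cost in excess of $J(\tau)$ is therefore at most the sum over the items of
$$h\mu+h\sigma\sqrt\tau+2(h^2K'\mu d)^{1/3}.$$

Finally, $H\ge h/2$ gives $\tau\le3B/(h\mu)$. Allocating $K'$ to this item and nothing to the others is feasible in $\mathcal P$, so $K'\mu h\le B^2$. With $x=hd/B\le1$, the excess for the item is at most
$$\big(x+\sqrt{3x}+2x^{1/3}\big)B\le5x^{1/3}B.\qquad∎$$

**Remark 6**

For given items, holding costs and moments, $\varepsilon\to0$ whenever $B\to\infty$. This may happen through the fixed costs, the penalties or the lead times, so the variance terms can remain a large part of B. The ratio of the two bounds is then asymptotically at most $1.0202/\sqrt\gamma$. This equals 1.0202 for zero lead times. It is below 1.034 for arbitrary lead times if $p_i\ge19h_i$ for all i.

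## CONCLUDING REMARKS

Within the bounds of Theorem 1, the distribution free problem over an infinite horizon reduces to deterministic lot sizing with a variance surcharge. When $p>h$ and the fixed cost is large, the resulting (s, S) rule is nearly optimal for each distribution separately. Even so, no (s, S) policy is then exactly min–max.

We have not found W exactly for all data. The exact constant in Theorem 3 for rational $h/p$ remains open, as does the best replacement for $\gamma$ when both the lead time and the fixed cost are large. Our results concern a single unknown distribution. They do not cover an adversary who may change the distribution after observing the stock.
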